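\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\algnewcommand\INPUT{\item[\textbf{INPUT:}]}
\algnewcommand\OUTPUT{\item[\textbf{OUTPUT:}]}
\newcommand{\Fh}{\widehat{F}}

\title{A short proof of optimal localization for\\ nonparametric wild binary segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{MYWR19} showed that wild binary segmentation with a Kolmogorov--Smirnov CUSUM statistic recovers the number of distributional changes in a sequence, and locates each change at a nearly minimax rate determined by its own size. We give a short proof of their theorem. It rests on one deterministic inequality: a split that maximizes the CUSUM statistic on an interval keeps an explicit fraction of its value on every subinterval containing it. The inequality follows from the triangle inequality and the formula for the area of a triangle inscribed in a circle. It replaces both the study of the population CUSUM curve and the least squares refinement used in earlier proofs. The only concentration bound needed is the Dvoretzky--Kiefer--Wolfowitz inequality for i.i.d.\ samples. All constants are explicit, and the failure probability and the dependence on unequal sample sizes are slightly improved.
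\end{abstract}

\section{Introduction}

Binary segmentation \citep{SK74,Vos81} is one of the oldest methods for finding several change points in a sequence. It cuts the data where a two-sample CUSUM statistic is largest and then treats the two parts in the same way. Wild binary segmentation (WBS), due to \citet{Fry14}, also maximizes over a family of random intervals, so that neighbouring changes cannot mask one another.

The difficulty in analysing either method is that the winning interval may contain several change points. \citet{Ven92} showed that the population CUSUM curve still peaks at a change point, and estimated how quickly it falls away from the peak. His calculations underlie the analyses of WBS for univariate means by \citet{Fry14} and \citet{WYR20}, and for high-dimensional means by \citet{WS18}. \citet{MYWR19} carried this approach over to arbitrary univariate distributions, measuring changes in the Kolmogorov--Smirnov (KS) distance. Their main result, Theorem~2, states that nonparametric WBS (NWBS) attains the minimax localization rate up to a logarithmic factor. A revised version of that paper appeared as \citet{MYWR21}; we use the statement and numbering of the 2019 version.

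In this paper we prove that theorem without computing the population CUSUM curve. We show instead that an empirical maximizer far from every change point would produce a large CUSUM value on a stretch of i.i.d.\ data, which is unlikely.

\subsection*{Problem formulation}

We write $\|f\|=\sup_{z\in\mathbb{R}}|f(z)|$ and work in the model of \citet{MYWR19}.

\begin{assumption}[Model]\label{as-model}
Let $T\ge2$. The real random variables $Y_{t,i}$, for $t=1,\ldots,T$ and $i=1,\ldots,n_t$ with $n_t\ge1$, are independent. There are integers $0=\eta_0<\eta_1<\cdots<\eta_{K+1}=T$ and distribution functions $G_0,\ldots,G_K$ such that $Y_{t,i}\sim G_k$ whenever $\eta_k<t\le\eta_{k+1}$. For a positive integer $\delta$ and a number $\kappa>0$,
\[
\eta_{k+1}-\eta_k\ge\delta\quad(0\le k\le K),\qquad
\kappa_k:=\|G_k-G_{k-1}\|\ge\kappa\quad(1\le k\le K).
\]
\end{assumption}

Thus $\kappa_k$ is the size of the change at $\eta_k$. The $G_k$ need not be continuous, and every parameter may depend on $T$. We put $n_{\min}=\min_t n_t$, $n_{\max}=\max_t n_t$, $n_{s:e}=\sum_{t=s}^e n_t$ and $N=n_{1:T}$. The task is to recover $K$ exactly and each $\eta_k$ approximately.

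\subsection*{Summary of results}

\begin{itemize}
\item Theorem~\ref{thm-main} is the NWBS theorem with explicit constants. When $n_{\min}\asymp n_{\max}\asymp n$ and $\kappa\sqrt{\delta n}\gtrsim\sqrt{\log N}$, it gives $\widehat K=K$ and $|\hat\eta_k-\eta_k|\lesssim\log N/(n\kappa_k^2)$ for every $k$, with high probability.
\item The new ingredient is Lemma~\ref{lem-restrict}, which compares the CUSUM value of a maximizer with its value on a subinterval. The lemma holds for every data set and makes no reference to change points.
\item The original pseudocode skips the first split of every interval. We allow that split. Proposition~\ref{prop-printed} covers the pseudocode as printed when $\delta$ exceeds a constant, and an example shows that the printed version needs such a condition.
\end{itemize}

\subsection*{Outline}

Section~\ref{sec-method} recalls the algorithm. Section~\ref{sec-theory} states the theorem and compares its proof with earlier ones. The proof is in Appendix~\ref{app-main}, and its three lemmas are in Appendix~\ref{app-aux}. Appendix~\ref{app-printed} deals with the skipped split.

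\section{Methodology}\label{sec-method}

The procedure is built on the following statistic, which we write for half-open intervals.

\begin{definition}[CUSUM KS]
For integers $0\le s<e\le T$, let $\Fh_{s,e}$ be the empirical distribution function of all observations with time index in $(s,e]$. For integers $s<t<e$, let
\[
D^t_{s,e}=\sqrt{\frac{n_{(s+1):t}\;n_{(t+1):e}}{n_{(s+1):e}}}\;\bigl\|\Fh_{s,t}-\Fh_{t,e}\bigr\|.
\]
\end{definition}

\begin{algorithm}[h!]
\caption{Nonparametric wild binary segmentation, $\mathrm{NWBS}(s,e)$}\label{alg}
\begin{algorithmic}
\INPUT The data, integer intervals $[\alpha_m,\beta_m]$ for $m=1,\ldots,S$, and a threshold $\tau>0$.
\State $(s_m,e_m]\gets(s,e]\cap(\alpha_m-1,\beta_m]$ for $m=1,\ldots,S$
\State $a\gets\max\{D^t_{s_m,e_m}:1\le m\le S,\ s_m<t<e_m\}$, or $-1$ if this set is empty
\If{$a>\tau$}
\State choose any $(m^*,b)$ with $D^b_{s_{m^*},e_{m^*}}=a$, and record $b$
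\State run $\mathrm{NWBS}(s,b)$ and $\mathrm{NWBS}(b,e)$
\EndIf
\OUTPUT The recorded points.
\end{algorithmic}
\end{algorithm}

The estimator $\hat\eta_1<\cdots<\hat\eta_{\widehat K}$ is the sorted output of $\mathrm{NWBS}(0,T)$. Algorithm~\ref{alg} considers every split of an interval into two nonempty parts, as in \citet{Fry14} and \citet{WYR20}. In our notation, Algorithm~2 of \citet{MYWR19} is printed with the range $s_m+1<t<e_m$ and is otherwise the same. We call that variant the \emph{printed version}.

\section{Theory}\label{sec-theory}

We first state the guarantee for NWBS and check that it contains the original one. We then relate the proof to earlier work.

\subsection{Nonparametric wild binary segmentation}

As in the original theorem, the random intervals have length at most $C_S\delta$. Here $C_S\ge1$ is arbitrary, and we set
\[
\rho=2C_S\,n_{\max}/n_{\min}.
\]
\citet{MYWR19} assume that $C_S$ is a constant and that $n_{\max}\asymp n_{\min}$, so in their setting $\rho$ is bounded.

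\begin{assumption}[Signal-to-noise ratio]\label{as-snr}
$\kappa\sqrt{\delta n_{\min}}\ge1000\,\rho^3\sqrt{\log N}$.
\end{assumption}

\begin{theorem}[NWBS]\label{thm-main}
Suppose that
\begin{itemize}
\item Assumptions~\ref{as-model} and~\ref{as-snr} hold;
\item the pairs $(\alpha_m,\beta_m)$, $m=1,\ldots,S$, are drawn independently and uniformly from $\{1,\ldots,T\}^2$ subject to $\beta_m-\alpha_m\le C_S\delta$, where the constraint is enforced either by conditioning or by discarding the pairs that violate it; and
\item the threshold satisfies
\begin{equation}\label{eq-tau}
125\,\rho^{3/2}\sqrt{\log N}\le\tau\le\tfrac14\,\kappa\sqrt{\delta n_{\min}}.
\end{equation}
\end{itemize}
Then, with probability at least $1-2N^{-4}-(T/\delta)\exp\{-S\delta^2/(16T^2)\}$, the output of Algorithm~\ref{alg} satisfies
\[
\widehat K=K\qquad\text{and}\qquad
|\hat\eta_k-\eta_k|\le\frac{432\,\rho^3\log N}{\kappa_k^2\,n_{\min}}\quad\text{for all }k=1,\ldots,K.
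\]
\end{theorem}

\begin{proposition}\label{prop-printed}
If $\delta\ge36\rho^2$, then Theorem~\ref{thm-main} also holds for the printed version.
\end{proposition}

Three comments relate these statements to the original.

\begin{itemize}
\item Theorem~2 of \citet{MYWR19} takes $c_{\tau,1}\sqrt{\log N}\le\tau\le c_{\tau,2}\,\kappa\sqrt\delta\,n_{\min}^{3/2}/n_{\max}$, with unspecified constants. It concludes that $\widehat K=K$ and $|\hat\eta_k-\eta_k|\le C_\epsilon\kappa_k^{-2}n_{\max}^9n_{\min}^{-10}\log N$ for all $k$, except with probability at most
\[
\frac{24\log N}{T^3N}+\frac{48T}{N\delta\log N}+\frac T\delta\exp\Bigl(-\frac{S\delta^2}{16T^2}\Bigr).
\]
To recover this, let $\bar\rho$ be a bound on $\rho$ and take $c_{\tau,1}=250\bar\rho^3$, $c_{\tau,2}=1/4$ and $C_\epsilon=3456\,C_S^3$. Any such $\tau$ satisfies \eqref{eq-tau}, and its existence implies Assumption~\ref{as-snr}. Our error bound then has $n_{\max}^3n_{\min}^{-4}$ in place of the larger $n_{\max}^9n_{\min}^{-10}$, and $2N^{-4}$ is smaller than the first term displayed. We have not optimized the constants.

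\item When $K\ge1$ we have $\kappa\le1$, so the condition $\delta\ge36\rho^2$ follows from Assumption~\ref{as-snr} whenever $n_{\min}\le10^4\log N$. This includes the classical case $n_t=1$. In general, the printed version does need a lower bound on $\delta$ in terms of $\rho$: Appendix~\ref{app-printed} gives a counterexample for each fixed $\delta$. Algorithm~\ref{alg} needs no such condition.

\item We do not revisit the other results of that paper. These include the minimax lower bounds and the remark on intervals of unrestricted length.
\end{itemize}

The proof runs as follows. Suppose that some change point is still undetected, and let $b$ be the winning split, with value $a$. By Lemma~\ref{lem-restrict}, the CUSUM value of $b$ remains large on any subinterval that leaves enough room around $b$. But CUSUM values are small between consecutive undetected change points, so $b$ is close to one of them, say $\eta_k$. They are smaller still between consecutive true change points, and this gives the final bound on $|b-\eta_k|$, proportional to $a^{-2}$. The rate is local because $b$ has beaten the split at $\eta_k$ in an interval isolating $\eta_k$, so that $a\gtrsim\kappa_k\sqrt{\delta n_{\min}}$.

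\subsection{Comparisons}

The proof in \citet{MYWR19} uses nine auxiliary results, their Lemmas~7--15, and follows the plan of \citet{Fry14} as reworked by \citet{WYR20}. It first compares the sample and population CUSUM curves, through a uniform bound for non-identically distributed data. It then obtains the shape and local decay of the population curve from Lemmas~2.2 and~2.6 of \citet{Ven92}, shows that the peak is far from the ends of the interval, and deduces a coarse error bound. Finally it rewrites the maximization as a least squares problem and estimates four noise terms to reach the optimal rate. Here Lemmas~\ref{lem-restrict} and~\ref{lem-locate} replace the shape, decay, boundary and least squares arguments, and concentration is needed only on i.i.d.\ stretches.

Several parts of our argument are inherited. The induction over recursive calls and the event that every change point is isolated by a random interval come from \citet{Fry14}. The restriction on interval lengths, and the observation that a detected change point leaves a signal only of the order of the noise, appear in \citet{WYR20} and \citet{MYWR19}. For noiseless data, Lemma~\ref{lem-restrict} recovers the fact, due to \citet{Ven92}, that a nonzero CUSUM curve peaks at a change point. A related use of convexity is made by \citet{REFR23}, who reduce the candidate splits for scalar data to vertices of the convex minorant of the partial sums in order to speed up computation. We are not aware of an earlier appearance of the quantitative inequality in Lemma~\ref{lem-restrict}.

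Other authors avoid intervals with several change points by changing the estimator. Examples are the narrowest-over-threshold rule of \citet{BCF19}, which \citet{KLBM20} adopt in their theory, and the look-ahead step of \citet{Fry26} for changes in slope. Those arguments do not cover the greedy rule of Algorithm~\ref{alg}. Our proof keeps that rule and treats all winning intervals alike, however many change points they contain.

\appendix

\section{Main proof of Theorem~\ref{thm-main}}\label{app-main}

\subsection{Notation}

From now on we measure time by the number of observations. That is, we relabel the time $t$ as $n_{1:t}$, with $n_{1:0}=0$, and keep the same symbols for change points, splits and endpoints. All time variables range over these $T+1$ \emph{grid points}. An interval $(u,v]$ now holds $v-u$ observations, and
\[
D^t_{u,v}=w_{u,v}(t)\,\bigl\|\Fh_{u,t}-\Fh_{t,v}\bigr\|,\qquad
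w_{u,v}(t)=\sqrt{\frac{(t-u)(v-t)}{v-u}}.
\]
The points $\eta_k$ are at least $\Delta=\delta n_{\min}$ apart. Every random interval has length at most $(C_S\delta+1)n_{\max}\le\rho\Delta$. A distance $d$ on this scale is at most $d/n_{\min}$ on the original one.

Set
\[
\gamma=\sqrt{3\log N},\qquad\sigma=12\rho^{3/2}\gamma,\qquad
r_k=\sigma^2/\kappa_k^2\quad(1\le k\le K),\qquad r_0=r_{K+1}=0.
\]
The error bound in the theorem equals $r_k/n_{\min}$, so it is enough to locate $\eta_k$ within $r_k$. Assumption~\ref{as-snr} and \eqref{eq-tau} give
\begin{equation}\label{eq-const}
\kappa\sqrt\Delta\ge48\rho^{3/2}\sigma\qquad\text{and}\qquad 6\sigma\le\tau\le\kappa\sqrt\Delta/4.
\end{equation}
In particular, $r_k<\Delta/2$. Finally, we say that $(u,v]$ \emph{isolates} $\eta_k$ if
\[
\eta_{k-1}\le u\le\eta_k-\Delta/4\qquad\text{and}\qquad\eta_k+\Delta/4\le v\le\eta_{k+1}.
\]

\subsection{Proof of Theorem~\ref{thm-main}}

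\begin{proof}
Consider the events
\begin{align*}
\mathcal A&=\bigl\{\sqrt{y-x}\,\|\Fh_{x,y}-G_k\|\le\gamma\ \text{ for all $k$ and all }\eta_k\le x<y\le\eta_{k+1}\bigr\},\\
\mathcal S&=\bigl\{\text{each of $\eta_1,\ldots,\eta_K$ is isolated by one of the random intervals}\bigr\}.
\end{align*}
The inequality of \citet{DKW56}, with the constant of \citet{Mas90}, states that the empirical distribution function $\widehat G$ of $p$ independent draws from any distribution function $G$ satisfies $\mathbb P(\sqrt p\,\|\widehat G-G\|>\gamma)\le2e^{-2\gamma^2}$. There are at most $T^2$ pairs $x<y$, so $\mathbb P(\mathcal A^c)\le2T^2N^{-6}\le2N^{-4}$.

For $\mathcal S$ we count on the original scale. Let $h=\lceil\delta/4\rceil$ and fix $k$. Consider the $h^2$ pairs $(\alpha,\beta)$ for which $\eta_k-\alpha+1$ and $\beta-\eta_k$ both lie in $\{h,\ldots,2h-1\}$. Each has $\beta-\alpha\le4h-3\le\delta$, so it obeys the length constraint and gives an interval isolating $\eta_k$. A single draw hits one of them with probability at least $\delta^2/(16T^2)$. Since $K\le T/\delta$, we get $\mathbb P(\mathcal S^c)\le(T/\delta)\exp\{-S\delta^2/(16T^2)\}$.

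On $\mathcal A\cap\mathcal S$ we prove the following claim by induction on $j-i$.
\begin{quote}
\emph{Let $0\le i<j\le K+1$, $|s-\eta_i|\le r_i$ and $|e-\eta_j|\le r_j$. Then $\mathrm{NWBS}(s,e)$ records one point within $r_k$ of $\eta_k$ for each $i<k<j$, and nothing else.}
\end{quote}
Since $r_k<\Delta/2$, the case $i=0$, $j=K+1$ is the theorem.

\medskip\noindent\textbf{Step 1.}
Let $U=\{\eta_k:i<k<j\}$ be the set of undetected change points. It cuts $[s,e]$ into pieces, each contained in some $[\eta_k-r_k,\eta_{k+1}+r_{k+1}]$. By Lemma~\ref{lem-bounds}(b),
\begin{equation}\label{eq-small}
D^t_{u,v}\le6\sigma\qquad\text{whenever } s\le u<t<v\le e\text{ and }(u,v)\cap U=\emptyset.
\end{equation}
If $j=i+1$, then $U$ is empty. Hence $a\le6\sigma\le\tau$ and the call records nothing.

\medskip\noindent\textbf{Step 2.}
Let $j>i+1$. Each $\eta_k\in U$ is at least $\Delta/2$ from $s$ and from $e$. A random interval that isolates it therefore still does so after intersection with $(s,e]$. By Lemma~\ref{lem-bounds}(c),
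\begin{equation}\label{eq-large}
a>\kappa_k\sqrt\Delta/4\ge\tau\qquad\text{for every }\eta_k\in U,
\end{equation}
so the call records a point $b$.

We apply Lemma~\ref{lem-locate} twice to the winning interval $(s_{m^*},e_{m^*}]$. First take $P=U$ and $\lambda=6\sigma$, as \eqref{eq-small} allows. This gives an $\eta_k\in U$ with
\[
|b-\eta_k|\le\frac{2\rho^3\Delta(6\sigma)^2}{a^2}<\frac{1152\,\rho^3\sigma^2}{\kappa^2}\le\frac\Delta2,
\]
by \eqref{eq-large} and \eqref{eq-const}. Next take $P=\{\eta_1,\ldots,\eta_K\}$ and the smaller value $\lambda=2\gamma$, as Lemma~\ref{lem-bounds}(a) allows. The change point obtained is again less than $\Delta/2$ from $b$, so it is the same $\eta_k$. Using \eqref{eq-large} for this $k$,
\[
|b-\eta_k|\le\frac{2\rho^3\Delta(2\gamma)^2}{a^2}\le\frac{128\,\rho^3\gamma^2}{\kappa_k^2}\le r_k.
\]
The induction hypothesis now applies to $\mathrm{NWBS}(s,b)$ with indices $(i,k)$ and to $\mathrm{NWBS}(b,e)$ with indices $(k,j)$. This proves the claim.
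\end{proof}

\section{Auxiliary lemmas and proofs}\label{app-aux}

The first two lemmas hold for arbitrary data. In both, $(s,e]$ is any interval with an interior grid point, $b$ maximizes $D^t_{s,e}$ over $s<t<e$, and we write $a=D^b_{s,e}$ and $L=e-s$.

\begin{lemma}[Restriction inequality]\label{lem-restrict}
For $s\le x<y\le e$, let $\ell(x,y)=1$ if $x=s$ or $y=e$, and $\ell(x,y)=(y-x)/L$ otherwise. Then for all $s\le u<b<v\le e$,
\[
D^b_{u,v}\ge a\sqrt{\ell(u,b)\,\ell(b,v)\,\ell(u,v)}.
\]
\end{lemma}

\begin{figure}[h!]
\centering
\begin{tikzpicture}[scale=0.95]
\draw (0,0)--(6,0);
\draw (6,0) arc (0:180:3);
\filldraw[fill=gray!15] (1,2.236)--(2.5,2.958)--(5.5,1.658)--cycle;
\draw[dotted] (1,0)--(1,2.236) (2.5,0)--(2.5,2.043) (5.5,0)--(5.5,1.658);
\draw[very thick] (2.5,2.043)--(2.5,2.958);
\node[right] at (2.47,2.3) {\footnotesize $\sqrt L\,g$};
\node[above left] at (1,2.236) {$Q_u$};
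\node[above] at (2.5,2.958) {$Q_b$};
\node[right] at (5.5,1.7) {$Q_v$};
\foreach \x/\n in {0/s,1/u,2.5/b,5.5/v,6/e} \node[below] at (\x,0) {$\n\vphantom{b}$};
\end{tikzpicture}
\caption{The triangle in the proof of Lemma~\ref{lem-restrict}.}\label{fig}
\end{figure}

\begin{proof}
Write $w=w_{s,e}$, and let $B(t)=(t-s)(\Fh_{s,t}-\Fh_{s,e})$, with $B(s)=B(e)=0$. For $s<t<e$ we have $B(t)=w(t)^2(\Fh_{s,t}-\Fh_{t,e})$. Hence
\[
\|B(t)\|\le a\,w(t)\quad\text{for }s\le t\le e,\quad\text{with equality at }t=b.
\]
Let $\theta=(v-b)/(v-u)$. Since $B(y)-B(x)=(y-x)(\Fh_{x,y}-\Fh_{s,e})$,
\[
B(b)-\theta B(u)-(1-\theta)B(v)=w_{u,v}(b)^2\,(\Fh_{u,b}-\Fh_{b,v}).
\]
The triangle inequality now gives
\begin{equation}\label{eq-gap}
w_{u,v}(b)\,D^b_{u,v}\ge a\,g,\qquad\text{where }g=w(b)-\theta w(u)-(1-\theta)w(v).
\end{equation}

To bound $g$, note that the points $Q_t=(t,\sqrt L\,w(t))=(t,\sqrt{(t-s)(e-t)})$ lie on the semicircle with diameter $[s,e]$; see Figure~\ref{fig}. The point $Q_b$ is at vertical distance $\sqrt L\,g$ above the chord $Q_uQ_v$, so the triangle $Q_uQ_bQ_v$ has area $\sqrt L\,g\,(v-u)/2$. The area of a triangle inscribed in a circle of diameter $L$ is also the product of its sides divided by $2L$. Therefore
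\[
g=\frac{|Q_uQ_b|\,|Q_bQ_v|\,|Q_uQ_v|}{L^{3/2}\,(v-u)}.
\]
Every chord satisfies $|Q_xQ_y|^2\ge L(y-x)\,\ell(x,y)$. Indeed, $|Q_xQ_y|\ge y-x$ always, while $|Q_sQ_y|^2=(y-s)^2+(y-s)(e-y)=L(y-s)$, and likewise $|Q_xQ_e|^2=L(e-x)$. Applying this to the three sides gives
\[
g\ge w_{u,v}(b)\sqrt{\ell(u,b)\,\ell(b,v)\,\ell(u,v)},
\]
and \eqref{eq-gap} completes the proof.
\end{proof}

\begin{lemma}[Localization]\label{lem-locate}
Let $L\le\rho\Delta$ and $0\le\lambda<a$, and let $P$ be a set of grid points at mutual distances at least $\Delta$. Suppose that $D^b_{u,v}\le\lambda$ whenever $s\le u<b<v\le e$ and $(u,v)\cap P=\emptyset$. Then some point of $P$ is within $2\rho^3\Delta\lambda^2/a^2$ of $b$.
\end{lemma}

\begin{proof}
We may assume that $b\notin P$. Let $u<b<v$ be the neighbours of $b$ in $P\cup\{s,e\}$. By Lemma~\ref{lem-restrict},
\[
\ell(u,b)\,\ell(b,v)\,\ell(u,v)\le\lambda^2/a^2<1,
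\]
so $(u,v)\ne(s,e)$. If $u=s$, then $v\in P$ and the product equals $(v-b)/L$. Thus $v-b\le\rho\Delta\lambda^2/a^2$, which suffices because $\rho\ge1$. The case $v=e$ is symmetric.

Otherwise $u,v\in P$, so $v-u\ge\Delta$ and $\max(b-u,v-b)\ge\Delta/2$. The product is then at least $\min(b-u,v-b)\,\Delta^2/(2L^3)$, and the result follows from $L\le\rho\Delta$.
\end{proof}

\begin{lemma}\label{lem-bounds}
Under Assumptions~\ref{as-model} and~\ref{as-snr}, the following hold on $\mathcal A$ for all $u<t<v$.
\begin{itemize}
\item[(a)] If $[u,v]\subset[\eta_k,\eta_{k+1}]$, then $D^t_{u,v}\le2\gamma$.
\item[(b)] If $[u,v]\subset[\eta_k-r_k,\eta_{k+1}+r_{k+1}]$, then $D^t_{u,v}\le6\sigma$.
\item[(c)] If $(u,v]$ isolates $\eta_k$, then $D^{\eta_k}_{u,v}>\kappa_k\sqrt\Delta/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $w_{u,v}(t)^2\le\min(t-u,v-t)$, any distribution functions $G$ and $G'$ satisfy
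\begin{equation}\label{eq-compare}
\Bigl|D^t_{u,v}-w_{u,v}(t)\|G-G'\|\Bigr|\le\sqrt{t-u}\,\|\Fh_{u,t}-G\|+\sqrt{v-t}\,\|\Fh_{t,v}-G'\|.
\end{equation}
Taking $G=G'=G_k$ proves (a).

For (b), let $(x,y]$ be either $(u,t]$ or $(t,v]$, and cut it at $\eta_k$ and $\eta_{k+1}$ into at most three pieces. Consider a piece with $p$ observations and empirical distribution function $\Fh$. For the middle piece, $\sqrt p\,\|\Fh-G_k\|\le\gamma$. The left piece has $p\le r_k<\Delta$, so it is drawn from $G_{k-1}$ and
\[
\sqrt p\,\|\Fh-G_k\|\le\gamma+\kappa_k\sqrt{r_k}=\gamma+\sigma.
\]
The right piece obeys the same bound. Averaging the pieces with weights $p/(y-x)$ gives $\sqrt{y-x}\,\|\Fh_{x,y}-G_k\|\le3\gamma+2\sigma\le3\sigma$. Now apply \eqref{eq-compare} with $G=G'=G_k$.

For (c), take $t=\eta_k$, $G=G_{k-1}$ and $G'=G_k$. Since $w_{u,v}(\eta_k)^2\ge\Delta/8$, we get $D^{\eta_k}_{u,v}\ge\kappa_k\sqrt{\Delta/8}-2\gamma$. This exceeds $\kappa_k\sqrt\Delta/4$, because $2\gamma\le\sigma\le\kappa\sqrt\Delta/48$ by \eqref{eq-const}.
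\end{proof}

\section{Proof of Proposition~\ref{prop-printed}}\label{app-printed}

\begin{proof}
Removing candidate splits does not affect Step~1 of the main proof. For Step~2, let $a$ still denote the maximum over all splits. It suffices to show that no first split attains $a$, since the two versions then have the same maximizers.

Let $(x,y]$ be one of the intervals $(s_m,e_m]$, and let $t<y$ be the grid point following $x$. Then $w_{x,y}(t)\le\sqrt{n_{\max}}$. On $\mathcal A$, the empirical distribution function at any single time is within $\gamma/\sqrt{n_{\min}}$ of the true one. Hence
\[
\|\Fh_{x,t}-\Fh_{t,y}\|\le\frac{2\gamma}{\sqrt{n_{\min}}}+\sum_{k:\,x<\eta_k<y}\kappa_k.
\]
The sum has at most $C_S+1\le2C_S$ terms, all with $i\le k\le j$. For $i<k<j$, \eqref{eq-large} gives $\kappa_k<4a/\sqrt\Delta$. If the term $k=i$ occurs, then $n_{\min}\le\eta_i-s\le r_i$, so $\kappa_i\le\sigma/\sqrt{n_{\min}}$. The same holds for $k=j$. Therefore
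\[
D^t_{x,y}\le\sqrt{\frac{n_{\max}}{n_{\min}}}\Bigl(2\gamma+2\sigma+\frac{8C_S\,a}{\sqrt\delta}\Bigr)
\le3\sqrt\rho\,\sigma+\frac{4\rho\,a}{\sqrt\delta}<\frac a4+\frac{2a}3<a,
\]
where we used $a>\kappa\sqrt\Delta/4\ge12\rho^{3/2}\sigma$ and $\delta\ge36\rho^2$.
\end{proof}

We close by showing that the printed version needs a condition of this kind. Return to the original time scale, and fix $\delta\ge1$, $T\ge3\delta$ and $C_S=2$. Let the only change point be $\eta_1=\delta$, with $G_0$ and $G_1$ distinct point masses. Take $n_\delta=n_{3\delta}=17\delta n$, and $n_t=n$ at all other times, so that $\rho$ does not depend on $n$.

On the interval $[\delta,3\delta]$, the split at $\delta+1$ has value at least $\sqrt{17\delta n/8}$. The printed version can split at $\delta$ only on an interval that starts before $\delta$. Such an interval ends before $3\delta$, so that split has value at most $\sqrt{2\delta n}$, which is smaller. Once $[\delta,3\delta]$ has been drawn, the output therefore differs from $\{\eta_1\}$, whatever the threshold. As $n,S\to\infty$, this happens with probability tending to one, while the claimed error bound and failure probability both tend to zero.

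\end{document}
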